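# A short proof of sparse recovery via unrestricted ℓ₁₋₂-minimization under a restricted isometry condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie showed that, under a restricted isometry condition, the unrestricted $\ell_{1-2}$-minimization model recovers an $s$-sparse signal with error at most $C\epsilon$. Here $\epsilon>0$ is the noise level, and $C$ depends on the parameters of the condition and on $\lambda\epsilon$, where $\lambda$ is the parameter of the model. This paper gives a short, self-contained proof. One variance computation, an instance of Maurey's empirical method, replaces the sorting of the error vector and its decomposition into blocks. Completing a square then gives $C$ in closed form. The proof works under a weaker hypothesis, and under Xie's hypothesis it also yields his own constant. We further show that $C$ cannot be independent of $\lambda\epsilon$ when the signal has at least two nonzero entries.

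**Keywords:** compressed sensing, $\ell_{1-2}$-minimization, restricted isometry property, Maurey's empirical method

## 1 Introduction

Compressed sensing seeks a sparse vector $x_0\in R^n$ from measurements $y=Ax_0+e$, where $A\in R^{m\times n}$, $m\ll n$, and $e$ is noise. Minimizing the number of nonzero entries directly is NP-hard, so this number is usually replaced by $\|x\|_1$ [1]. Another substitute is $\|x\|_1-\|x\|_2$, analyzed by Yin, Lou, He and Xin [2]. For a parameter $\lambda>0$, it leads to the unrestricted model

$$\min_{x\in R^n}\ F(x),\qquad F(x)=\|x\|_1-\|x\|_2+\frac{\lambda}{2}\|Ax-y\|_2^2. \tag{1}$$

Xie [3, Theorem 1] proved that, if $x_0$ is $s$-sparse and the restricted isometry constants of $A$ satisfy

$$(1-\delta_{s+s_1})\frac{\sqrt{s_1}-1}{\sqrt{s_1}+\sqrt{s}}-(1+\delta_{s_1})\frac{\sqrt{s}+1}{\sqrt{s_1}+\sqrt{s}}>0 \tag{2}$$

for some $s_1$, then every solution $x^*$ of (1) obeys $\|x^*-x_0\|_2\le C\epsilon$, where $\epsilon=\|e\|_2$. The constant produced by his proof is defined for $\epsilon>0$ and depends on $\lambda\epsilon$. The proof sorts the error outside the support of $x_0$ and cuts it into blocks. It then compares the whole error with its leading blocks, uses two auxiliary inequalities with free parameters, and locates $C$ at the crossing of two graphs.

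Related guarantees also rest on a decomposition of the error. Hu, Wang and Yang [4, Section 2] treat noiseless data under a restricted eigenvalue condition, using sorted blocks and a case distinction. Li, Ge and Geng [5] treat noisy data and tight frames under other isometry conditions, using a sparse convex representation adapted to $\|x\|_1-\|x\|_2$; see also [6].

We use Maurey's empirical method [7] instead. Oliveira [8, Lemma 5.1] and Lecué and Mendelson [9, Lemma 2.7] used this method to extend lower bounds for $\|Ax\|_2$ from sparse vectors to all vectors. Inequality (6) below is a variant of their lemmas in which some coordinates are kept fixed and only the others are sampled, a device that already appears in Rudelson and Zhou [10, Section 2.2]. Our contribution is to apply these ideas to (1), with two outcomes.

(i) Xie's theorem follows from two elementary inequalities and the completion of a square, with no sorting, no blocks and no outside lemma.

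(ii) The constant is explicit, and the upper isometry bound is needed only for single columns of $A$.

## 2 Preliminary

A vector is $k$-sparse if it has at most $k$ nonzero entries. For $S\subset\{1,\dots,n\}$, we write $\overline S$ for its complement and $x_S$ for the vector that equals $x$ on $S$ and vanishes elsewhere. The standard basis of $R^n$ is $u_1,\dots,u_n$, and $\mathbb E$ denotes expectation.

**Definition 1** *The restricted isometry constant $\delta_k$ of $A$ is the least number $\delta\ge0$ such that every $k$-sparse vector $x$ satisfies*

$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2 .$$

Clearly $\delta_k$ is nondecreasing in $k$.

## 3 Main result

**Theorem 1** *Let $s,s_1$ be positive integers and $\lambda>0$. Suppose that $x_0$ is $s$-sparse, $y=Ax_0+e$ with $\|e\|_2=\epsilon$, and $x^*$ is a solution of (1). Assume $\delta_{s+s_1}<1$ and put*

$$p=\sqrt{1-\delta_{s+s_1}},\qquad q=\sqrt{\frac{1+\delta_1}{s_1}},\qquad g=p-(\sqrt s+1)q .$$

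*Condition (2) implies $g>0$. Whenever $g>0$,*

$$\|x^*-x_0\|_2\le\frac{(1+q\lambda\epsilon)^2}{2gq\lambda}. \tag{3}$$

*In particular, if $g>0$ and $\epsilon>0$, then*

$$\|x^*-x_0\|_2\le C\epsilon,\qquad C=\frac{(1+q\lambda\epsilon)^2}{2gq\lambda\epsilon}. \tag{4}$$

**Proof:** Since $p\ge p^2$ and $\sqrt{1+\delta_1}\le1+\delta_{s_1}$, we have

$$\sqrt{s_1}\,g\ge(1-\delta_{s+s_1})(\sqrt{s_1}-1)-(1+\delta_{s_1})(\sqrt s+1),$$

so (2) implies $g>0$. Now let $S$ be the support of $x_0$, and set

$$v=x^*-x_0,\qquad h=\|v_{\overline S}\|_1,\qquad r=\|Ax^*-y\|_2 .$$

We begin with the usual comparison of objective values, as in [3]. The triangle and Cauchy–Schwarz inequalities give $\|x^*\|_1-\|x_0\|_1\ge h-\sqrt s\|v\|_2$ and $\|x^*\|_2-\|x_0\|_2\le\|v\|_2$. Hence $F(x^*)\le F(x_0)$ yields

$$h\le(\sqrt s+1)\|v\|_2+\frac\lambda2(\epsilon^2-r^2). \tag{5}$$

Next, let $X$ be the random vector equal to $h\,\mathrm{sgn}(v_i)u_i$ with probability $|v_i|/h$, for $i\in\overline S$. If $h=0$, take $X=0$. Then $\mathbb EX=v_{\overline S}$ and $\|AX\|_2^2\le(1+\delta_1)h^2$. With independent copies $X_1,\dots,X_{s_1}$ of $X$, the vector

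$$Z=v_S+\frac{X_1+\dots+X_{s_1}}{s_1}$$

is always $(s+s_1)$-sparse and has mean $v$. Jensen's inequality, Definition 1 and the formula for the variance of an average give

$$p^2\|v\|_2^2\le p^2\,\mathbb E\|Z\|_2^2\le\mathbb E\|AZ\|_2^2=\|Av\|_2^2+\frac{\mathbb E\|AX\|_2^2-\|Av_{\overline S}\|_2^2}{s_1}\le\|Av\|_2^2+q^2h^2. \tag{6}$$

Since $\|Av\|_2\le\epsilon+r$, it follows that $p\|v\|_2\le\epsilon+r+qh$. Substituting (5) and completing the square in $r$, we obtain

$$g\|v\|_2\le\epsilon+\frac{q\lambda}{2}\epsilon^2+\Big(r-\frac{q\lambda}{2}r^2\Big)\le\epsilon+\frac{q\lambda}{2}\epsilon^2+\frac1{2q\lambda}=\frac{(1+q\lambda\epsilon)^2}{2q\lambda}. \tag{7}$$

This proves (3) and (4). $\square$

**Remark 1** The theorem in [3] does not specify $C$, but its proof does. The same inequalities give that value too. Assume (2) and $\epsilon>0$. Write $\alpha=1-\delta_{s+s_1}$, $\beta=1+\delta_{s_1}$ and $q_0=(\alpha+\beta)/(\sqrt{s_1}+\sqrt s)$. For an arbitrary $\eta>0$, Xie's constant is the positive root $C_0$ of $at-b=\sqrt{ct+d}$, where

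$$a=\alpha-(\sqrt s+1)q_0,\qquad b=\frac{q_0\lambda\epsilon}{2},\qquad c=\frac{2(1+\eta)(\sqrt s+1)}{\lambda\epsilon},\qquad d=2+\eta+\frac1\eta .$$

Here $a$ equals the left side of (2). That condition gives $\alpha\sqrt{s_1}\ge\beta\sqrt s$, so $q_0\ge\beta/\sqrt{s_1}\ge q$ and $a\le g$. The first inequality in (7) therefore gives $a\|v\|_2-b\epsilon\le\epsilon+r$. By (5) and $h\ge0$,

$$(\epsilon+r)^2\le(1+\eta)r^2+(1+1/\eta)\epsilon^2\le c\epsilon\|v\|_2+d\epsilon^2 .$$

Thus $at-b-\sqrt{ct+d}\le0$ at $t=\|v\|_2/\epsilon$. This function of $t$ is convex and negative at $0$, so $\|v\|_2\le C_0\epsilon$. The error is therefore at most $\min\{C,C_0\}\,\epsilon$.

**Remark 2** The proof uses only $F(x^*)\le F(x_0)$. For $g>0$, the closed nonempty set $\{x:F(x)\le F(x_0)\}$ is therefore bounded, and (1) has a solution.

The bound (3) also holds for each exactly computed step of the DCA algorithm in [2, 3]. Such a step minimizes $\|x\|_1-\langle w,x\rangle+\frac\lambda2\|Ax-y\|_2^2$ for some $w$ with $\|w\|_2\le1$. Comparing the minimizer with $x_0$ gives (5) again, because $\langle w,v\rangle\le\|v\|_2$.

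## 4 Selection of parameter λ

For $g>0$ and $\epsilon>0$, the constant in (4) is smallest at $\lambda=1/(q\epsilon)$, where the estimate becomes

$$\|x^*-x_0\|_2\le\frac{2\epsilon}{g}.$$

Both $C$ and Xie's constant $C_0$ depend on $\lambda\epsilon$. The next statement shows that this dependence cannot be removed.

**Proposition 1** *Fix $A$, $\lambda>0$ and a vector $x_0$ with at least two nonzero entries. There is $\kappa>0$ such that, whenever $\|e\|_2\le\kappa$, every solution $x^*$ of (1) with $y=Ax_0+e$ satisfies $\|x^*-x_0\|_2\ge\kappa$.*

**Proof:** Otherwise there are noise vectors $e_j\to0$ and corresponding solutions $x_j^*\to x_0$. Put $f=\|x_0\|_1-\|x_0\|_2$, which is positive by assumption. For $0<t<1$, compare $x_j^*$ with $(1-t)x_0$ in (1) and let $j\to\infty$. This gives

$$f\le(1-t)f+\frac\lambda2t^2\|Ax_0\|_2^2 .$$

Hence $f\le\frac\lambda2t\|Ax_0\|_2^2$, which fails for small $t$. $\square$

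For such signals and fixed $\lambda$, the estimate $\|x^*-x_0\|_2\le C\epsilon$ is thus false at $\epsilon=0$, and no single $C$ serves for all small $\epsilon>0$. The theorem in [3] must be read with the dependence on $\lambda\epsilon$ that its proof provides. At $\epsilon=0$, (3) still gives the bound $1/(2gq\lambda)$.

## 5 Conclusion

Sampling the error outside the support of the signal reduces Xie's theorem to inequalities (5) and (6) and the completion of a square. The resulting bound is explicit and holds for all $\lambda>0$ and $\epsilon\ge0$, provided that $s_1(1-\delta_{s+s_1})>(1+\delta_1)(\sqrt s+1)^2$. This condition follows from (2).
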